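# THE EXACT ENERGY ERROR OF THE POWER PENALTY METHOD FOR DOUBLE OBSTACLE PROBLEMS WITH SMOOTH DATA

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The power penalty method with exponent $1/k$ and parameter $\lambda$ converges like $\lambda^{-k}$ for a fixed discrete obstacle problem. For the underlying differential problem, the standard energy bound is only $\lambda^{-k/2}$. We determine the true behaviour for $k\ge1$. For linear uniformly elliptic or parabolic problems with smooth data, whose obstacles are separated and inactive on the boundary, $\lambda^{3k/2}$ times the squared energy error converges to an explicit integral over the free boundary. No regularity or nondegeneracy of the free boundary is assumed. The error is therefore $O(\lambda^{-3k/4})$, and this order is exact unless the integral vanishes. In the elliptic case we also show that the linear penalty is asymptotically optimal, constant included, among uniformly convergent, nondecreasing exterior penalties with the same Lipschitz constant. For the standard difference Laplacian on a cube, the bound $O(\lambda^{-3k/4})$ holds uniformly in the mesh size.

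## 1. Introduction

The subject of this paper is the accuracy of penalty approximations to the following problem. Let $\Omega\subset\mathbb R^d$, $Q=\Omega\times(0,T)$, and

$$Lv=-\operatorname{div}(a\nabla v)+\beta\cdot\nabla v+cv,\qquad P=\partial_t+L .$$

**Problem 1.** *Find $u$, with $u=0$ on $\partial\Omega\times(0,T)$ and $u(\cdot,0)=u_0$, such that*

$$\max\{\min\{Pu-b,\;u-f\},\;u-g\}=0\quad\text{in }Q .$$

In the *elliptic case* all data and solutions are independent of $t$, there is no initial condition, and we put $T=1$. The *multiplier* is $\mu=Pu-b$. It is nonnegative where $u=f$, nonpositive where $u=g$, and zero elsewhere.

Such problems describe contact, optimal stopping and investment with transaction costs [2, 4, 7]. The power penalty method replaces the constraints by $\lambda$ times the $1/k$-th power of their violation. We write $u_\lambda$ for its solution and measure errors by the energy

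$$\mathcal E(v)=\iint_Q a\nabla v\cdot\nabla v\,dx\,dt .$$

For $k=1$, the classical bound for $\mathcal E(u-u_\lambda)^{1/2}$ is $O(\lambda^{-1/2})$ [2]. Wang, Yang and Teo [15] obtained $O(\lambda^{-k/2})$ for the American put, and Zhou, Wang and Yang [17] extended the energy analysis to parabolic double obstacle problems. Better bounds are known for the values themselves; see [13, 9] and, for doubly reflected equations, [10].

Zhang, Yang and Wang [16] treat the discrete double obstacle problem with an M-matrix and prove the maximum-norm rate $\lambda^{-k}$. They favour $k>1$, because a smaller $\lambda$ then gives the same accuracy, and they solve a smoothed penalty equation by Newton's method.

This leaves two questions. Which rate, $\lambda^{-k/2}$ or $\lambda^{-k}$, describes the energy error when the mesh is fine? And does $k>1$ give more accuracy for the same stiffness of the equation to be solved? We answer both under assumption (A) below, which requires smooth data, $k\geq 1$, and separated obstacles that are inactive on the boundary.

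Neither rate is the right one. Theorem 3.5 gives

$$\lim_{\lambda\to\infty}\lambda^{3k/2}\,\mathcal E(u-u_\lambda)=c_k\int_\Gamma m^{(3k+1)/2}\,(an\cdot n)^{1/2}\,d\gamma<\infty. \tag{1}$$

Here $\Gamma$ is the part of the free boundary across which $\mu$ jumps in space, $m$ is the size of the jump, $n$ is the spatial normal, and $d\gamma$ is surface measure times $dt$. The constant $c_k>0$ depends only on $k$, and $c_1=5/6-2/e$. The free boundary may have singular points, and the multiplier may degenerate on it.

In the elliptic case the answer to the second question is negative. Consider any uniformly convergent approximation by a nondecreasing exterior penalty with Lipschitz constant $\kappa\to\infty$. Theorem 4.2 shows that its energy error is asymptotically at least that of the linear penalty with $\lambda=\kappa$. Finally, Theorem 4.3 carries the upper bound over to the difference Laplacian on a cube, with a constant independent of the mesh.

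The closest earlier work is that of Howison, Reisinger and Witte [9]. For $k=1$ and one asset, they used matched asymptotic expansions to describe a layer of width $\lambda^{-1/2}$ at the exercise boundary, which suggests the exponent $3/4$. We know of no earlier proof of (1) or of the optimality statement.

Several of our tools are borrowed. The bounded variation of the multiplier goes back to Brezis and Kinderlehrer [3]. Our upper bound resembles the use of a source condition in regularization theory [5]. The passage from a one-dimensional profile to a surface integral is familiar from phase transitions [12] and from the blow-up method [6]. What removes the need for free boundary regularity is identity (6). It expresses the energy, plus a nonnegative term, as the integral of a bounded function against a fixed finite measure.

Section 2 introduces the penalized problem and describes the multiplier. Section 3 proves (1). Section 4 treats smoothed penalties and finite differences. Section 5 evaluates the limit in two examples, and Section 6 concludes.

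We work under the following assumption.

**(A):** $k\ge1$, and $\Omega$ is a bounded Lipschitz domain. The matrix $a\in C^2(\overline\Omega)$ is symmetric and uniformly positive definite, $\beta,c\in C^1(\overline\Omega)$, and $c\ge0$. Moreover $b\in C^1(\overline Q)$, $f,g\in C^3(\overline Q)$, $f<g$, and $f<0<g$ on $\partial\Omega\times[0,T]$. In the parabolic case, $u_0\in W^{2,\infty}(\Omega)\cap H_0^1(\Omega)$ lies between the obstacles. In the elliptic case, $L$ is coercive on $H_0^1(\Omega)$.

We write $[s]_\pm=\max\{\pm s,0\}$, and $\omega_{d-1}$ is the volume of the unit ball of $\mathbb R^{d-1}$, with $\omega_0=1$. Constants $C$ do not depend on $\lambda$. Replacing $(u,b,f,g)$ by $(-u,-b,-g,-f)$ exchanges the obstacles, so local arguments are given only for the lower one.

## 2. Penalty approach

The approximation studied in [16, 17] takes the following form.

**Problem 2.** *Find $u_\lambda$, with the same initial and boundary values as $u$, such that*

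$$Pu_\lambda-b=\mu_\lambda:=\lambda[u_\lambda-f]_-^{1/k}-\lambda[u_\lambda-g]_+^{1/k}.$$

We use the standard existence and regularity theory [2, 7, 11]. Each problem has a unique solution in $C(\overline Q)\cap L^2(0,T;H_0^1(\Omega))$. It belongs to $W^{2,1}_p(\Omega'\times(0,T))$ for all $\Omega'\Subset\Omega$ and $p<\infty$. The multiplier is bounded. Put

$$M=\|\mu\|_\infty,\qquad \varepsilon=\lambda^{-k/2},\qquad w=\frac{u-u_\lambda}{\varepsilon^2},\qquad \phi(s)=|s|^{k-1}s,\qquad\psi=\phi(\mu).$$

Then $\varepsilon^2Pw=\mu-\mu_\lambda$. The first lemma contains the familiar maximum-norm estimate.

**Lemma 2.1.** *We have $|w|\le M^k$, $|\mu_\lambda|\le M$, and*

$$N_\lambda:=(\psi-w)(\mu-\mu_\lambda)\ge0 .$$

*Proof.* Let $z=u-u_\lambda-\varepsilon^2M^k$. Where $z>0$ we have $u_\lambda<g$, so $\mu_\lambda\ge0$. If also $\mu>0$, then $u=f$ and $f-u_\lambda>\varepsilon^2M^k$, so $\mu_\lambda>M$. Hence $Pz\le0$ on $\{z>0\}$. Testing with $[z]_+$ gives $z\le0$. By symmetry, $|w|\le M^k$. Thus $u_\lambda$ violates the constraints by at most $\varepsilon^2M^k$, and $|\mu_\lambda|\le M$.

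Let $\pi$ be the pointwise projection of $u_\lambda$ onto $[f,g]$. Then $\pi-u_\lambda=\varepsilon^2\phi(\mu_\lambda)$, and so

$$N_\lambda=(\phi(\mu)-\phi(\mu_\lambda))(\mu-\mu_\lambda)+\varepsilon^{-2}\mu(\pi-u)+\varepsilon^{-2}\mu_\lambda(u-\pi).$$

Each of the three terms is nonnegative. $\square$

We next adapt the estimate of [3] to Problem 1.

**Proposition 1.** *For every $\Omega'\Subset\Omega$, $\mu\in BV(\Omega'\times(0,T))$.*

*Proof.* Each point of $\Omega\times[0,T]$ has a relative neighbourhood in which one obstacle, say $g$, is not touched. Put $v=u-f$ and $q=Pf-b\in C^1$. In that neighbourhood,

$$Pv=\mu-q,\qquad v\ge0,\qquad\mu\ge0,\qquad\mu v=0 .$$

Let a superscript $\tau$ denote translation by a small vector $\tau$ with time component $\tau_0\ge0$. For $Z=v^\tau-v$ we have $PZ=\mu^\tau-\mu+F$, where

$$|F|\le C|\tau|\,(1+|\nabla v|+|D^2v|)^\tau .$$

On $\{Z\ne0\}$, complementarity gives $\operatorname{sgn}(Z)(\mu^\tau-\mu)=-|\mu^\tau-\mu|$. On $\{Z=0\}$, $PZ=0$ almost everywhere. Kato's inequality $P|Z|\le\operatorname{sgn}(Z)PZ$ therefore yields

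$$|\mu^\tau-\mu|\le|F|-P|Z| .$$

Multiply by a smooth cutoff $\zeta\ge0$ supported in the neighbourhood, and integrate over $0<t<T-\tau_0$. The term at the final time has a favourable sign, so

$$\iint\zeta|\mu^\tau-\mu|\le\iint\zeta|F|+C\iint_{\operatorname{supp}\zeta}|Z|+\int\zeta|Z|(x,0)\,dx .$$

The first two terms are $O(|\tau|)$, because $v\in W^{2,1}_p$ locally. The last is also $O(|\tau|)$. In the elliptic case this holds because $u$ is locally Lipschitz. In the parabolic case $u_0$ is locally Lipschitz, and $|u-u_0|\le Ct$ since $P(u-u_0)$ is bounded. The difference quotient criterion for $BV$ and a finite covering finish the proof. $\square$

Apart from $k\ge1$ and the conditions on $a,\beta,c$, the local results of Section 3 use only the following properties, for each $\Omega'\Subset\Omega$.

- **(P1)** $|\mu|\le M$, the conclusions of Lemma 2.1 hold, and $w\in W^{2,1}_p(\Omega'\times(0,T))$ for all $p<\infty$. Either $w(\cdot,0)=0$ or $w$ is independent of $t$.
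- **(P2)** $\mu\in BV(\Omega'\times(0,T))$.
- **(P3)** $u,f,g$ are continuous and $f<g$. Near each contact point in $Q$, the obstacle touched is $C^3$, $b$ is $C^1$, and $u\in W^{2,1}_p$ for all $p<\infty$.

We recall some facts about a bounded $BV$ function $\mu$ of $d+1$ variables [1, Chapters 2 and 3].

- Its derivative is the sum of an absolutely continuous part, a Cantor part $D^c\mu$, and a jump part $(\mu^+-\mu^-)\nu\,\mathcal H^d$ on the jump set $J$.
- Up to an $\mathcal H^d$-null set, $J$ is covered by countably many $C^1$ hypersurfaces with normal $\nu$.
- $D^c\mu$ is carried by the points where $\mu$ has an approximate limit $\tilde\mu$, and it vanishes on each level set of $\tilde\mu$.
- The Cantor and jump parts of $D\phi(\mu)$ are $\phi'(\tilde\mu)D^c\mu$ and $(\phi(\mu^+)-\phi(\mu^-))\nu\,\mathcal H^d$.
- At $\mathcal H^d$-almost every $z\in J$, as $\rho\to0$,

$$\mu(z+\rho\,\cdot)\to\mu^\pm\ \text{ on }\{\pm(\cdot)\cdot\nu>0\}\ \text{ in }L^1_{\rm loc},\qquad \rho^{-d}|D\mu|(z+\rho\,\cdot)\overset{*}{\rightharpoonup}|\mu^+-\mu^-|\,\mathcal H^d|_{\nu^\perp}. \tag{2}$$

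Near a lower contact point, $\mu(\mu-q)=0$ almost everywhere, with $q=Pf-b\in C^1$. Applying the level set property to $\mu$ and to $\mu-q$ shows that $D^c\mu=0$. At a jump point there, the two traces are $0$ and $q>0$.

Orient $\nu=(\nu_x,\nu_t)$ towards the side where $\mu=0$, and define

$$\Gamma=J\cap\{\nu_x\ne0\},\qquad n=\frac{\nu_x}{|\nu_x|},\qquad \gamma=|\nu_x|\,\mathcal H^d|_\Gamma,\qquad m=|\mu^+-\mu^-|,\qquad\alpha=an\cdot n .$$

In the elliptic case, integration against $\gamma$ is integration against $\mathcal H^{d-1}$ on the spatial jump set. With the minus sign on the lower obstacle and the plus sign on the upper one,

$$D_x\psi=\nabla\psi\,dx\,dt\mp m^kn\,\gamma,\qquad\nabla\psi\in L^1_{\rm loc}. \tag{3}$$

## 3. Convergence analysis

We first obtain the order of the error. We then identify the layer in which the error concentrates and compute its energy. Throughout, $\zeta\ge0$ belongs to $C^1_c(\Omega\times[0,T])$.

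### 3.1. Convergence

Define

$$A_\varepsilon=\varepsilon\iint\zeta\,a\nabla w\cdot\nabla w,\qquad B_\varepsilon=\varepsilon^{-1}\iint\zeta N_\lambda . \tag{4}$$

Both are nonnegative, and $A_\varepsilon$ is $\lambda^{3k/2}$ times the localized energy of $u-u_\lambda$.

**Theorem 3.1.** *Assume (P1) and (P2). For large $\lambda$,*

$$\varepsilon|\nabla w|\le C\quad\text{on }\operatorname{supp}\zeta,\qquad A_\varepsilon+B_\varepsilon\le C, \tag{5}$$

*and*

$$A_\varepsilon+B_\varepsilon=\int\zeta\,\varepsilon a\nabla w\cdot dD_x\psi+O(\varepsilon^{1/2}). \tag{6}$$

*Proof.* Extend $w$ to negative times by zero, or as a stationary function. Then $|w|\le M^k$ and $\varepsilon^2|Pw|\le2M$. The interior gradient estimate on parabolic cylinders of radius $\varepsilon$ gives the first bound in (5). Also, $\nabla w$ is continuous.

By definition, $B_\varepsilon=\varepsilon\iint\zeta(\psi-w)Pw$. Integrating the second-order term by parts gives

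$$A_\varepsilon+B_\varepsilon=\int\zeta\,\varepsilon a\nabla w\cdot dD_x\psi+r_\varepsilon,$$

where

$$r_\varepsilon=\varepsilon\iint(\psi-w)\big(\zeta w_t+a\nabla w\cdot\nabla\zeta+\zeta\beta\cdot\nabla w+\zeta cw\big).$$

Since $w$ and $\psi$ are bounded and $D_t\psi$ is a finite measure on $\operatorname{supp}\zeta$, integration by parts in time shows that $\iint\zeta(\psi-w)w_t$ is bounded. Hence

$$|r_\varepsilon|\le C\varepsilon\Big(1+\iint_{\operatorname{supp}\zeta}|\nabla w|\Big).$$

The gradient bound now gives $A_\varepsilon+B_\varepsilon\le C$. Apply this with a larger cutoff to get $\|\nabla w\|_{L^2(\operatorname{supp}\zeta)}\le C\varepsilon^{-1/2}$. It follows that $r_\varepsilon=O(\varepsilon^{1/2})$. $\square$

### 3.2. The boundary layer

Put $s_k=\sqrt{2/(k+1)}$. Define $\bar U$ by

$$\bar U(s)=\frac{s^2}2-\frac1{k+1}\quad(s\ge s_k),\qquad \frac12\bar U'^2=\bar U+\frac k{k+1}|\bar U|^{1+1/k}+\frac1{k+1},\quad \bar U'>0\quad(s\le s_k).$$

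Then $\bar U\in C^2(\mathbb R)$ solves $\bar U''=1-[\bar U]_-^{1/k}$ and tends exponentially to $-1$ at $-\infty$. Set

$$\bar W(s)=\tfrac12[s]_+^2-\bar U(s),\qquad c_k=\int_{\mathbb R}\bar W'^2\,ds . \tag{7}$$

The function $\bar W$ tends to $1$ at $-\infty$ and equals $1/(k+1)$ for $s\ge s_k$, so $0<c_k<\infty$. For $k=1$ we have $\bar U=e^{s-1}-1$ on $s\le1$, and

$$c_1=\int_{-\infty}^1(e^{s-1}-[s]_+)^2\,ds=\frac56-\frac2e .$$

Fix $z_0=(x_0,t_0)\in\Gamma$ on the lower obstacle, and evaluate $m,n,\alpha$ there. Write $a_0=a(x_0)$, $\xi=y\cdot n$ and $\ell=(\alpha m^{k-1})^{1/2}$. The rescaled profiles are

$$V_*=\frac m{2\alpha}[\xi]_+^2,\qquad U_*=m^k\bar U(\xi/\ell),\qquad W_*=V_*-U_*=m^k\bar W(\xi/\ell).$$

They satisfy

$$-\alpha W_*''=m\mathbf 1_{\xi<0}-[U_*]_-^{1/k},\qquad\int_{\mathbb R}\alpha W_*'^2\,d\xi=c_k\,m^{(3k+1)/2}\alpha^{1/2}. \tag{8}$$

**Lemma 3.2.** *Suppose that $U(y,s)$ is a classical solution of*

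$$U_s-a_0:D^2U=[U]_-^{1/k}-m\quad\text{in }\mathbb R^{d+1},$$

*and that $U-U_*$ is bounded. Then $U=U_*$.*

*Proof.* The function $U_*$ solves the same equation. Suppose that $Z=\pm(U-U_*)$ has supremum $S>0$. Where $Z>0$,

$$Z_s-a_0:D^2Z=-\Xi,\qquad\Xi:=\big|[U]_-^{1/k}-[U_*]_-^{1/k}\big| .$$

Since $U_*<0$ for $\xi\le0$, there is $\Xi_0>0$ such that $\Xi\ge\Xi_0$ whenever $|\xi+2|\le2$ and $Z\ge S/2$.

Let $\vartheta(\xi)=\log(1+(\xi+2)^2)$. Then $\vartheta''\le2$ everywhere and $\vartheta''<0$ for $|\xi+2|>1$. For small $\eta,\eta'>0$, the function

$$Z-\eta\vartheta(\xi)-\eta'(1+|y|^2+s^2)^{1/2}$$

attains a maximum of at least $S/2$. At a maximum point,

$$Z\ge S/2,\qquad\eta\vartheta(\xi)\le S,\qquad \Xi\le\eta\alpha\vartheta''(\xi)+C\eta' .$$

Fix $\eta$ with $2\alpha\eta<\Xi_0$. For small $\eta'$, the last inequality excludes $|\xi+2|\le2$. It also excludes $|\xi+2|\ge2$, because $\xi$ lies in a compact set independent of $\eta'$, on which $\vartheta''$ is then bounded away from zero. This is a contradiction. $\square$

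For a function $G$, write $\widehat G(y,s)=G(x_0+\varepsilon y,\,t_0+\varepsilon^2s)$. Put $V_\varepsilon=\varepsilon^{-2}\widehat{(u-f)}$.

**Lemma 3.3.** *Assume (P1)–(P3), and let (2) hold at $z_0$. As $\varepsilon\to0$:*

*(a) $\widehat\mu\to m\mathbf 1_{\xi<0}$ in $L^1_{\rm loc}(\mathbb R^{d+1})$;*

*(b) $V_\varepsilon\to V_*$ locally uniformly, together with the spatial gradients;*

*(c) $\widehat w\to W_*$ in the same sense.*

*Proof.* (a) Let $\mu_0(x)=m\mathbf 1_{(x-x_0)\cdot n<0}$. Fix $R>0$ and $\eta\in(0,1)$, and put $B=B_{R\varepsilon}(x_0)$ and $I=(t_0-\eta\varepsilon,t_0+\eta\varepsilon)$. For almost every $t\in I$,

$$\varepsilon^{-d}\int_B|\mu(x,t)-\mu_0|\,dx\le\varepsilon^{-d}|D\mu|(B\times I)+\frac{\varepsilon^{-d}}{|I|}\iint_{B\times I}|\mu-\mu_0| .$$

Since $\nu_x\ne0$, (2) shows that the upper limit of each term on the right is at most $C\eta$, with $C$ independent of $\eta$. For small $\varepsilon$, $I$ contains all $t$ with $|t-t_0|\le R\varepsilon^2$. Letting $\eta\to0$ proves (a).

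(b) The nonnegative function $V_\varepsilon$ solves a uniformly parabolic equation with bounded right-hand side $\widehat\mu-\widehat q$. It vanishes where $\widehat\mu>0$. By (a), every open subset of $\{\xi<0\}\subset\mathbb R^{d+1}$ therefore contains a zero of $V_\varepsilon$ for small $\varepsilon$.

The parabolic Harnack inequality, applied with zeros at later times, bounds $V_\varepsilon$ on compact sets. Interior $W^{2,1}_p$ estimates give compactness in the stated sense. Any limit $V$ vanishes for $\xi<0$ and solves

$$V_s-a_0:D^2V=m\mathbf 1_{\xi<0}-m .$$

So $V-V_*$ solves a homogeneous heat equation with constant coefficients and vanishes for $\xi<0$. It is analytic in $y$, hence zero.

(c) The functions $\widehat w$ are bounded, and so are the right-hand sides $\widehat\mu-\widehat{\mu_\lambda}$ of their equations. They are therefore compact in the same sense. Near $z_0$ we have $u_\lambda<g$ for large $\lambda$. Since $\lambda\varepsilon^{2/k}=1$,

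$$\widehat{\mu_\lambda}=[V_\varepsilon-\widehat w]_-^{1/k}. \tag{9}$$

If $W$ is a limit of $\widehat w$, then $U=V_*-W$ solves the equation of Lemma 3.2. It is a classical solution because the right-hand side is locally Hölder continuous. Moreover $U-U_*=W_*-W$ is bounded. Hence $W=W_*$. $\square$

Parts (a) and (b) concern only $u$, so they hold along any sequence $\varepsilon\to0$. The next lemma sums local lower bounds along $\Gamma$.

**Lemma 3.4.** *Let $G_\varepsilon\ge0$ be integrable on $Q$, and let $\varepsilon\to0$ along a sequence. For $z_0\in\Gamma$ and $R>0$, put*

$$\Lambda_R(z_0)=\liminf_{\varepsilon\to0}\frac1{2\omega_{d-1}R^{d-1}}\iint_{B_R\times(-1,1)}\widehat{G_\varepsilon}\,dy\,ds .$$

*Then*

$$\liminf_{\varepsilon\to0}\ \varepsilon^{-1}\iint_QG_\varepsilon\ \ge\ \int_\Gamma\liminf_{R\to\infty}\Lambda_R\,d\gamma .$$

*Proof.* Fix $\eta>0$. Up to a $\gamma$-null set, $\Gamma$ is exhausted by finite disjoint unions $K$ of compact pieces of $C^1$ graphs

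$$x\cdot n_i=\varphi_i(x^\perp,t),\qquad|\nabla_{x^\perp}\varphi_i|\le\eta .$$

On such a graph, $d\gamma\le(1+\eta)\,dx^\perp dt$.

Let $C_\varepsilon(z)=B_{R\varepsilon}(x)\times(t-\varepsilon^2,t+\varepsilon^2)$. For small $\varepsilon$, each such cylinder meets at most one piece. Thus, for every $z$,

$$\gamma(K\cap C_\varepsilon(z))\le2(1+\eta)\,\omega_{d-1}R^{d-1}\varepsilon^{d+1}.$$

By Fubini's theorem,

$$\varepsilon^{d+2}\int_K\iint_{B_R\times(-1,1)}\widehat{G_\varepsilon}\,dy\,ds\,d\gamma\le2(1+\eta)\,\omega_{d-1}R^{d-1}\varepsilon^{d+1}\iint_QG_\varepsilon .$$

Apply Fatou's lemma as $\varepsilon\to0$, exhaust $\Gamma$, and let $\eta\to0$. A second application of Fatou's lemma, as $R\to\infty$, gives the claim. $\square$

### 3.3. Rate of convergence

We can now prove the main result.

**Theorem 3.5.** *Let $k\ge1$ and let $a,\beta,c$ be as in (A). If (P1)–(P3) hold, then for every nonnegative $\zeta\in C_c^1(\Omega\times[0,T])$,*

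$$\lim_{\lambda\to\infty}\lambda^{3k/2}\iint_Q\zeta\,a\nabla(u-u_\lambda)\cdot\nabla(u-u_\lambda)=c_k\int_\Gamma\zeta\,m^{(3k+1)/2}\alpha^{1/2}\,d\gamma<\infty . \tag{10}$$

*Under the full assumption (A), the global formula (1) holds.*

*Proof.* Take any sequence $\lambda\to\infty$. Denote the right-hand side of (10) by $A$. Put

$$N_*=(m^k\mathbf 1_{\xi<0}-W_*)(-\alpha W_*''),\qquad B=\int_\Gamma\zeta\int_{\mathbb R}N_*\,d\xi\,d\gamma .$$

By Lemma 3.3, (8) and (9), at $\gamma$-almost every point of $\Gamma$ we have, in $L^1_{\rm loc}$,

$$\widehat{N_\lambda}\to N_*,\qquad\widehat a\nabla_y\widehat w\cdot\nabla_y\widehat w\to\alpha W_*'^2 .$$

In particular $N_*\ge0$. For any nonnegative function $F$ of $\xi$,

$$\frac1{\omega_{d-1}R^{d-1}}\int_{B_R}F\,dy=\int_{-R}^R\Big(1-\frac{\xi^2}{R^2}\Big)^{(d-1)/2}F\,d\xi\ \longrightarrow\ \int_{\mathbb R}F\,d\xi .$$

Apply Lemma 3.4 to $G_\varepsilon=\zeta\varepsilon^2a\nabla w\cdot\nabla w$ and to $G_\varepsilon=\zeta N_\lambda$. With (8), this gives

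$$\liminf A_\varepsilon\ge A,\qquad\liminf B_\varepsilon\ge B. \tag{11}$$

Both $A$ and $B$ are finite by (5).

Next we compute the limit of the sum, using (3) and (6). On $\operatorname{supp}\zeta$, the field $\varepsilon\nabla w$ is bounded and tends to zero in $L^2$. The absolutely continuous part of $D_x\psi$ therefore contributes nothing.

At $\gamma$-almost every point on the lower obstacle, Lemma 3.3 gives $\varepsilon\nabla w\to W_*'(0)n$. On the upper obstacle, both this limit and the sign in (3) are reversed. The measure $\zeta m^k\gamma$ is finite, so dominated convergence yields

$$A_\varepsilon+B_\varepsilon\to-\int_\Gamma\zeta\,\alpha m^kW_*'(0)\,d\gamma .$$

Integration by parts on the line gives

$$\int_{\mathbb R}\big(\alpha W_*'^2+N_*\big)\,d\xi=-\alpha m^kW_*'(0).$$

Hence $A_\varepsilon+B_\varepsilon\to A+B$. Together with (11), this forces $A_\varepsilon\to A$, which is (10).

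Now assume (A). The projection of the contact set onto $\Omega$ is compact. Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near that projection. By Lemma 2.1, $\mu=\mu_\lambda=0$ on the support of $1-\chi$ for large $\lambda$. Testing the equation for $w$ with $(1-\chi)^2w$ gives

$$\iint(1-\chi)^2|\nabla w|^2\le C .$$

This part contributes $O(\varepsilon)$ to $\lambda^{3k/2}\mathcal E(u-u_\lambda)$. Formula (10) with $\zeta=1-(1-\chi)^2$ now gives (1). $\square$

**Remark 1.** Under (A), the energy error has exact order $\lambda^{-3k/4}$ if $\gamma(\Gamma)>0$, and it is $o(\lambda^{-3k/4})$ otherwise. In the elliptic case, $\gamma(\Gamma)>0$ whenever some ball on which $Lf>b$ and $u<g$ meets both $\{u=f\}$ and $\{u>f\}$ in sets of positive measure. Indeed, the indicator of the contact set is then a nonconstant $BV_{\rm loc}$ function in that ball.

## 4. Solution of the penalty equation

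In computations the penalty is smoothed and the operator is discretized. We examine the two steps in turn, in the elliptic case.

### 4.1. Smoothed penalties

Newton's method adds the derivative of the penalty to the operator. The Lipschitz constant of the penalty thus measures the stiffness that it introduces. To compare penalties of equal stiffness we need an extremal property of the linear profile. As before, $a_0$ is symmetric positive definite, $|n|=1$, $\alpha=a_0n\cdot n$ and $\xi=y\cdot n$.

**Lemma 4.1.** *Along a sequence $R\to\infty$, let $Y_R\in L^2(B_R)$ solve $a_0:D^2Y_R=\theta_RY_R$, where $\theta_R$ is measurable and $0\le\theta_R\le1$. Then*

$$\liminf_{R\to\infty}\frac1{\omega_{d-1}R^{d-1}}\int_{B_R}(Y_R-[\xi]_+)^2\,dy\ \ge\ c_1\alpha^{3/2}.$$

*Proof.* We may assume that the left-hand side is a finite limit $E$. Fix $\eta>0$ and a smooth probability density $\varrho\le(1+\eta)/\omega_{d-1}$ with compact support in the unit ball of $n^\perp$. Average $Y_R$ and $[Y_R]_-$ over the hyperplanes $\xi=\text{const}$, with weight $R^{1-d}\varrho(\cdot/R)$. For $d=1$ no averaging is needed.

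We have $[Y_R]_-\le|Y_R-[\xi]_+|$. By Jensen's inequality, a subsequence of the averages converges weakly in $L^2_{\rm loc}(\mathbb R)$ to functions $Y$ and $Z\ge0$ with

$$\int_{\mathbb R}(Y-[\xi]_+)^2\le(1+\eta)E,\qquad Z\in L^2(\mathbb R).$$

Derivatives along $n^\perp$ can be moved onto the weight, and they contribute $O(1/R)$ in the sense of distributions. So $a_0:D^2$ becomes $\alpha\,d^2/d\xi^2$ in the limit.

Kato's inequality gives $a_0:D^2[Y_R]_-\ge0$. Hence $Z$ is convex, and being square integrable it is zero. From

$$-[Y_R]_-\le\theta_RY_R\le Y_R+[Y_R]_-$$

we then obtain $0\le\alpha Y''\le Y$.

Since $Y$ is convex and $Y-[\xi]_+\in L^2$, the lines $0$ and $\xi$ are asymptotes of $Y$ and lie below it. Thus $Y\ge[\xi]_+$. Define

$$Y_*=\sqrt\alpha\,e^{\xi/\sqrt\alpha-1}\quad(\xi\le\sqrt\alpha),\qquad Y_*=\xi\quad(\xi\ge\sqrt\alpha).$$

On $(-\infty,\sqrt\alpha)$ we have $\alpha Y_*''=Y_*$. Also $Y\ge Y_*$ at $\sqrt\alpha$, and both functions tend to zero at $-\infty$. The maximum principle gives $Y\ge Y_*\ge[\xi]_+$ on $\mathbb R$. Therefore

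$$(1+\eta)E\ge\int_{\mathbb R}(Y_*-[\xi]_+)^2=c_1\alpha^{3/2}.$$

Let $\eta\to0$. $\square$

**Theorem 4.2.** *Assume (A) in the elliptic case. Let $p_j:\mathbb R\to\mathbb R$ be nondecreasing, vanish on $(-\infty,0]$, and have Lipschitz constant at most $\kappa_j$, where $\kappa_j\to\infty$. Suppose that $v_j\in H_0^1(\Omega)$ solves*

$$Lv_j-b=p_j(f-v_j)-p_j(v_j-g),$$

*and that $v_j\to u$ uniformly. Then*

$$\liminf_{j\to\infty}\kappa_j^{3/2}\,\mathcal E(u-v_j)\ \ge\ c_1\int_\Gamma m^2\alpha^{1/2}\,d\gamma .$$

*The linear penalties $p_j(s)=\kappa_j[s]_+$ attain this bound in the limit.*

*Proof.* The last assertion is (1) with $k=1$. For the inequality, put $\varepsilon=\kappa_j^{-1/2}$ and apply Lemma 3.4 to

$$G_\varepsilon=\varepsilon^{-2}a\nabla(u-v_j)\cdot\nabla(u-v_j).$$

It suffices to prove $\liminf_R\Lambda_R\ge c_1m^2\alpha^{1/2}$ at each point of $\Gamma$ on the lower obstacle where (2) holds.

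Near such a point, $v_j<g$ for large $j$. Put $U_j=\varepsilon^{-2}\widehat{(v_j-f)}$ and $F_j=p_j(-\varepsilon^2U_j)$. Then

$$-\operatorname{div}(\widehat a\nabla U_j)+\varepsilon\widehat\beta\cdot\nabla U_j+\widehat c\,\varepsilon^2U_j=F_j-\widehat q,\qquad\nabla F_j=-\theta_j\nabla U_j,\quad0\le\theta_j\le1 .$$

Here $\varepsilon^2U_j\to0$ and $\widehat q\to m$ locally uniformly.

Fix $R$ with $\Lambda_R<\infty$, and pass to a subsequence realizing the lower limit. By Lemma 3.3(b), $\nabla U_j$ is bounded in $L^2(B_R)$, and hence so is $\nabla F_j$. Testing the equation with a fixed bump function bounds a weighted mean of $F_j$. Thus $F_j$ is bounded in $H^1(B_R)$, and $U_j$ minus its mean is bounded in $H^2_{\rm loc}(B_R)$.

Along a further subsequence, $\nabla U_j\to\nabla U$ strongly in $L^2_{\rm loc}$, $F_j\rightharpoonup F$, and $\theta_j\overset*\rightharpoonup\theta$. In the limit,

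$$-a_0:D^2U=F-m,\qquad\nabla F=-\theta\nabla U .$$

So $Y_R=m^{-1}a_0n\cdot\nabla U$ solves $a_0:D^2Y_R=\theta Y_R$.

Now $a_0n\cdot\nabla V_*=m[\xi]_+$, and $a_0z\cdot z\ge(a_0n\cdot z)^2/\alpha$ for every vector $z$. Weak lower semicontinuity gives

$$\Lambda_R\ge\frac{m^2}{\alpha}\cdot\frac1{\omega_{d-1}R^{d-1}}\int_{B_R}(Y_R-[\xi]_+)^2\,dy .$$

Lemma 4.1 completes the proof. $\square$

**Remark 2.** The smoothed power penalty of [16, Section 4] is nondecreasing, Lipschitz, and zero on the feasible side. Theorem 4.2 therefore applies to every uniformly convergent choice of its parameters whose Lipschitz constants tend to infinity. The theorem compares accuracy at equal stiffness. It makes no claim about the number of Newton steps.

### 4.2. The discrete problem

Let $\Omega=(0,1)^d$ and $L=-\Delta$, and let $1/h\ge2$ be an integer. Let $A_h=-\Delta_h$ be the $(2d+1)$-point difference operator. Denote by $u^h$ and $u^h_\lambda$ the solutions of Problems 1 and 2 with $P$ replaced by $A_h$, with nodal data and zero boundary values. This is a case of the problem studied in [16]. For grid functions vanishing on the boundary, put

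$$|v|_{1,h}^2=h^d\sum_xv(x)A_hv(x).$$

**Theorem 4.3.** *Assume (A) in this setting. There is a constant $C$, independent of $h$ and of $\lambda\ge1$, such that*

$$|u^h-u^h_\lambda|_{1,h}\le C\min\{\lambda^{-3k/4},\ h^{-1/2}\lambda^{-k}\}.$$

*Proof.* In this proof $\mu,\mu_\lambda,\psi,w$ denote the discrete quantities, and constants do not depend on $h$.

*Step 1: bounds.* At a lower contact node, comparison of $u^h$ with $f$ at the neighbouring nodes gives $0\le\mu\le A_hf-b$. The upper obstacle is similar, so $|\mu|\le C$. Lemma 2.1 holds with the discrete maximum principle in place of the continuous one. That principle also gives $|u^h|\le Cx_i(1-x_i)$ for each $i$.

Let $Z=u^h(\cdot+he_i)-u^h$. If $x$ or $x+he_i$ is a boundary node, then $|Z(x)|\le C_1h$. Take $C_1$ also larger than the Lipschitz constants of $f,g,b$.

Suppose that $Z-C_1h(1+x_1(1-x_1))$ has a positive maximum at $x$. Then both nodes are interior and $A_hZ(x)\ge2C_1h$. On the other hand, $Z(x)>C_1h$ implies that $u^h>f$ at $x+he_i$ and $u^h<g$ at $x$. Hence $\mu(x+he_i)\le0\le\mu(x)$, and $A_hZ(x)\le C_1h$. This is a contradiction. By symmetry, $|Z|\le Ch$.

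Consequently the two contact sets have distance at least $\rho>0$ from each other and from $\partial\Omega$, with $\rho$ independent of $h$.

*Step 2: variation.* Extend $\mu$ by zero, and let a superscript $\tau$ denote translation by $he_i$. We claim that

$$h^d\sum|\mu^\tau-\mu|\le Ch . \tag{12}$$

This is immediate for $h\ge\rho/8$. Otherwise, choose a smooth $\zeta$ with $0\le\zeta\le1$ and $|D^2\zeta|\le C$, equal to one within distance $\rho/4$ of the lower contact set and zero beyond distance $3\rho/4$.

Put $Z=(u^h-f)^\tau-(u^h-f)$. On the support of $\zeta$, $A_hZ=\mu^\tau-\mu+O(h)$. By complementarity, at each such node we can choose $\varsigma\in[-1,1]$ with

$$\varsigma Z=|Z|,\qquad\varsigma(\mu^\tau-\mu)=-|\mu^\tau-\mu| .$$

Since $A_h|Z|\le\varsigma A_hZ$, it follows that $|\mu^\tau-\mu|\le Ch-A_h|Z|$. Multiply by $\zeta$, sum by parts, and use $|Z|\le Ch$. Adding the corresponding estimate for the upper obstacle proves (12). Because $k\ge1$, (12) also holds for $\psi$.

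*Step 3: energy.* For an integer $l\ge1$ with $(l-1)h<\rho$, put

$$\psi_l(x)=l^{-d}\sum_{j\in\{0,\dots,l-1\}^d}\psi(x+hj).$$

This function is supported on interior nodes. Its difference quotients are bounded by $C/(lh)$ in the maximum norm and, by (12), by $C$ in the discrete $L^1$ norm. Hence

$$|\psi_l|_{1,h}^2\le\frac C{lh},\qquad h^d\sum|\psi-\psi_l|\le C(l-1)h .$$

Write $E=|u^h-u_\lambda^h|_{1,h}$. Since $N_\lambda\ge0$ and $A_h(u^h-u^h_\lambda)=\mu-\mu_\lambda$ is bounded,

$$E^2\le\varepsilon^2h^d\sum\psi(\mu-\mu_\lambda)\le\varepsilon^2|\psi_l|_{1,h}E+C\varepsilon^2(l-1)h .$$

Therefore

$$E^2\le\frac{C\varepsilon^4}{lh}+C\varepsilon^2(l-1)h .$$

The choice $l=\lceil\rho\varepsilon/h\rceil$ gives $E^2\le C\varepsilon^3$, and $l=1$ gives $E^2\le C\varepsilon^4/h$. $\square$

**Remark 3.** For fixed $\lambda$, the piecewise linear interpolants of $u^h$ and $u_\lambda^h$ converge weakly in $H_0^1$ to $u$ and $u_\lambda$ as $h\to0$ (see [8]). Hence

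$$\liminf_{h\to0}|u^h-u_\lambda^h|^2_{1,h}\ge\mathcal E(u-u_\lambda).$$

If $\gamma(\Gamma)>0$, formula (1) shows that no mesh-independent bound has an exponent larger than $3k/4$.

## 5. Examples

In both examples the limit is evaluated analytically.

**Example 1.** Consider the continuous version of [16, Example 2]. Here $L=-d^2/dx^2$ on $(0,1)$, $b=0$, $u(0)=1$, $u(1)=0.8$, and

$$f=\max\{0,\ 1.2-100(x-0.6)^2\},\qquad g=\min\{2,\ 0.3+100(x-0.2)^2\}.$$

The solution consists of two parabolic arcs and three tangent segments. It touches $g$ on approximately $[0.182,0.212]$ and $f$ on approximately $[0.588,0.605]$.

Subtracting an affine function and smoothing the obstacles away from these intervals reduces the problem to (A). For large $\lambda$ this does not change $u-u_\lambda$. There are four free boundary points, each with $m=200$. Thus, for $k\ge1$,

$$\|u'-u_\lambda'\|_{L^2(0,1)}^2\sim4c_k\,200^{(3k+1)/2}\lambda^{-3k/2}.$$

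For $k=1$ the error is asymptotic to $400\sqrt{c_1}\,\lambda^{-3/4}\approx125\,\lambda^{-3/4}$.

**Example 2.** Consider the American put without dividends, with strike $K$, interest rate $r>0$ and volatility $\sigma>0$. Let $x\in\mathbb R$ be the log-price and $t$ the time to expiry. Then

$$P=\partial_t-\tfrac12\sigma^2\partial_x^2-(r-\tfrac12\sigma^2)\partial_x+r,\qquad b=0,\qquad u_0=f=[K-e^x]_+ .$$

We take bounded solutions and an inactive constant upper obstacle.

The exercise region is $\{x\le s(t)\}$, where $s$ is continuous and decreasing, $s(0)=\log K$, and $s(t)<\log K$ for $t>0$ [14, Section 25]. Hence $\mu=rK\mathbf 1_{x<s(t)}$, which gives (P2) and (P3) on every bounded interval.

Lemma 2.1 holds by the maximum principle for bounded functions on the line. Since $Pw$ is bounded and $w(\cdot,0)=0$, (P1) follows. The kink of the payoff therefore causes no difficulty.

Here $d\gamma=dt$, $m=rK$ and $\alpha=\sigma^2/2$. For every bounded open interval $I\supset[s(T),\log K]$ and every $k\ge1$, formula (10) gives

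$$\lim_{\lambda\to\infty}\lambda^{3k/2}\int_0^T\!\!\int_I|\partial_x(u-u_\lambda)|^2\,dx\,dt=\frac{\sqrt2\,c_k\,T}{\sigma}\,(rK)^{(3k+1)/2}.$$

The exact order of the hedge ratio error in this norm is thus $\lambda^{-3k/4}$.

## 6. Conclusions

Under (A), the leading energy error of the power penalty method comes from a layer of width of order $\lambda^{-k/2}$ at the free boundary, and it is given by (1). For the difference Laplacian on a cube, the resulting bound $O(\lambda^{-3k/4})$ is uniform in the mesh. The rate $\lambda^{-k}$ holds on each fixed mesh, but it cannot hold uniformly in the energy norm when $\gamma(\Gamma)>0$.

In the elliptic case, no uniformly convergent, nondecreasing exterior penalty is asymptotically more accurate in energy than the linear penalty with the same Lipschitz constant. We have not treated $k<1$ or nonlinear operators, and we have not estimated the remainder in (1).
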